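\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{tw}{Theorem}[section]
\newtheorem{cor}[tw]{Corollary}
\newtheorem{prop}[tw]{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\step}[2]{\par\medskip\noindent #1. \emph{#2}}

\begin{document}

\begin{frontmatter}

\title{On Polynomial Ergodicity of Skewed SV-CHARME Models with Leverage:
Exact Rates on Open Sets of Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Polynomial ergodicity of an autoregression is usually associated with a unit
root. We show that it can instead be produced by leverage and skewness. We
consider nonparametric Markov switching models of any order $p\ge2$ with an
increasing piecewise linear trend. After a non-positive residual the volatility
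grows linearly with the state. After a positive residual it is bounded, and the
skewness coefficient grows linearly with that residual. We assume that large
positive residuals decay exponentially, and faster than the trend, and that the
larger of the two growth rates of the trend is not zero. We then determine
whether the model is geometrically ergodic, polynomially ergodic, null recurrent
or transient. In the polynomial case we find the exact order of convergence in
total variation and show that the stationary tail is logarithmic. In a threshold
family with Gaussian innovations each of the four cases holds on an open set of
parameters, and every polynomial exponent occurs. This cannot happen in threshold
families of order one with free coefficients and volatility bounded away from
zero.
\end{abstract}

\begin{keyword}
Markov switching\sep polynomial ergodicity\sep null recurrence\sep
leverage effect\sep skewness\sep long memory
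\end{keyword}

\end{frontmatter}

\section{Introduction}

Financial series react differently to good and to bad news. Two forms of this
asymmetry are commonly modelled. The first is leverage: a negative shock raises
future volatility more than a positive one. In the specifications of Glosten,
Jagannathan and Runkle (1993) \cite{GJR} and Zakoian (1994) \cite{Zak} the
volatility equation accordingly changes with the sign of the last residual. The
second is skewness of the conditional distribution. Rydlewski and Snarska (2012)
\cite{RS} obtained it by adding a squared innovation to the CHARME model of
Stockis, Franke and Tadjuidje Kamgaing (2010) \cite{SFT}, a nonparametric
AR--ARCH model whose regime follows a hidden Markov chain. They gave a drift
condition for geometric ergodicity, taking the order $p=1$ as representative, and
asked whether other kinds of ergodicity, such as polynomial ergodicity, arise in
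their skewed SV-CHARME model.

Earlier work suggests looking for the answer on the boundary of the stability
region. Chan, Petruccelli, Tong and Woolford (1985) \cite{CPTW} described the
ergodic threshold autoregressions of order one, and in the interior of their
region the convergence is geometric. Cline and Pu (2004) \cite{CP} treated
threshold AR--ARCH models of any order whose volatility grows linearly in every
direction off the coordinate hyperplanes. Such a model is geometrically ergodic
if a Lyapunov exponent is negative and transient if it is positive. Polynomial
rates have been derived from the drift criteria of Tuominen and Tweedie (1994)
\cite{TT}, Fort and Moulines (2003) \cite{FM} and Douc et al.\ (2004)
\cite{DFMS}. Meitz and Saikkonen (2019, 2022) \cite{MS1,MS2,MS3} obtained such
rates for threshold models, for autoregressions of higher order and for
autoregressions with ARCH errors. In these applications the conditional mean has
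a unit root at infinity, and the rates are upper bounds. Lazi\'c and Sandri\'c
(2022) \cite{LS} gave sufficient conditions for subgeometric ergodicity of
regime-switching diffusions.

A different picture is known for random walks on two-dimensional complexes and
for polling systems. There the size of the state is multiplied by a random factor
in each cycle, and a cycle lasts for a time proportional to that size. Return
times then resemble the heavy-tailed sums of Kesten (1973) \cite{Kes}. Fayolle et
al.\ (1991) \cite{FIMM} and MacPhee, Menshikov, Petritis and Popov (2007, 2008)
\cite{MMPP1,MMPP2} classified such systems and found null recurrence on thick
sets of parameters. The last two papers also locate the critical moment of the
return time. The reduction to cycles, the matrix of moments of the multipliers
and the associated test functions used below are ideas from this literature.

The aim of this paper is to show that leverage and skewness generate the same
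mechanism on the \emph{logarithmic} scale, and to work out its consequences. In
the models of Section~2, bad news at a level of order $e^L$ soon produces a
positive residual of the same order. The noise that scales with a positive
residual is one-sided, so the residual keeps its sign until it has decayed, which
takes a time proportional to $L$. Meanwhile the trend expands or contracts,
depending on the sign of the series. When bad news next arrives, $L$ has been
multiplied by one of two factors.

Under Assumptions 1--6, and apart from one boundary case, Theorem~\ref{main}
classifies these models for every order $p\ge2$ and every number of regimes. In
the polynomial case it gives matching upper and lower bounds on the rate.
Theorem~\ref{open} exhibits a threshold family in which polynomial ergodicity and
null recurrence hold on open sets of parameters, without a unit root and with
Gaussian innovations. We know of no earlier threshold AR--ARCH family with this
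property. Proposition~\ref{one} shows that order two is the smallest order at
which it is possible.

\section{The Skewed Stochastic Volatility-CHARME model with leverage}

A skewed SV-CHARME model of order $p$ has the form
\begin{equation}\label{general}
X_t=m_{Q_t}+\sigma_{Q_t}\epsilon_t+A_{Q_t}\iota_t^2,
\end{equation}
where $\{Q_t\}$ is a hidden Markov chain on $\{1,\dots,K\}$ and the functions
$m_k,\sigma_k,A_k$ are evaluated at $(X_{t-1},\dots,X_{t-p})$. To describe
leverage we separate a trend from a residual. Let $p\ge2$, $d=p-1$ and
$\bX_t=(X_t,\dots,X_{t-d+1})$, and consider
\begin{equation}\label{model}
\begin{aligned}
X_t&=h_{Q_t}(\bX_{t-1})+U_t,\\
U_t&=\mu_{Q_t}(\bX_{t-1},U_{t-1})+\sigma_{Q_t}(\bX_{t-1},U_{t-1})\epsilon_t
+A_{Q_t}(\bX_{t-1},U_{t-1})\iota_t^2,
\end{aligned}
\end{equation}
with Borel functions $\mu_k$, $\sigma_k>0$ and $A_k>0$. Substituting
$U_{t-1}=X_{t-1}-h_{Q_{t-1}}(\bX_{t-2})$ shows that (\ref{model}) is a model of
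the form (\ref{general}), with hidden chain $(Q_{t-1},Q_t)$.

\subsection{Model definition}

Throughout, $c$ and $C$ are positive constants which may change from line to
line. They depend only on the model and on exponents that have been fixed. We
write $a\asymp b$ if $cb\le a\le Cb$, and $|x|$ for the maximum norm. The signs
$\pm$ are identified with $\pm1$.

\begin{ass}
The chain $\{Q_t\}$ is irreducible and aperiodic. Its transition probabilities
are denoted by $a_{lk}$ and its stationary probabilities by $\pi_k$.
\end{ass}

\begin{ass}
The sequences $\{\epsilon_t\}$ and $\{\iota_t\}$ are iid, independent of each
other and of $\{Q_t\}$. Both laws have bounded, continuous, strictly positive
densities, and $E|\epsilon_t|+E\iota_t^2<\infty$.
\end{ass}

\begin{ass}
Each $h_k$ is continuous, and is linear with strictly positive coefficients on
each of finitely many closed polyhedral cones covering $\R^d$.
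\end{ass}

\begin{ass}
For $u>0$ the functions $\mu_k,\sigma_k,A_k$ of $(x,u)$ do not depend on $x$,
and there are $\phi_k\ge0$ and $\alpha_k>0$ such that
\[
|\mu_k-\phi_ku|\le C,\qquad c\le\sigma_k\le C,\qquad |A_k-\alpha_ku|\le C .
\]
\end{ass}

\begin{ass}
For $u\le0$ we have $\sigma_k(x,u)\ge c(1+|x|+|u|)$. On this half-space
$\mu_k,\sigma_k,A_k$ differ by bounded amounts from Lipschitz functions
$\mu_k^*,\sigma_k^*,A_k^*$ which are positively homogeneous of degree one.
\end{ass}

A large positive residual is multiplied at time $t$ by approximately
$\zeta_t=\phi_{Q_t}+\alpha_{Q_t}\iota_t^2$. Its rate of decay is
\[
\gamma=-\sum_k\pi_kE\log(\phi_k+\alpha_k\iota_1^2).
\]
Let $\rho_{kj}>0$ be the smallest coefficient of $x_j$ in the linear pieces of
$h_k$, and put
\[
h_k^+(x)=h_k(x),\qquad h_k^-(x)=-h_k(-x),\qquad h_k^0(x)=\sum_j\rho_{kj}x_j .
\]
For $i\in\{+,-,0\}$ let $G_t^i=h^i_{Q_t}(G^i_{t-1},\dots,G^i_{t-d})$, with
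$G_t^i=1$ for $t\le0$. Step 2 of the proof below shows that
$\lambda_i=\lim t^{-1}\log G_t^i$ exists almost surely and is constant. Thus
$\lambda_+$ and $\lambda_-$ are the growth rates of a positive and of a negative
trend. By monotonicity $G_t^0\le G_t^\pm$, so $\lambda_0\le\lambda_\pm$.

\begin{ass}
$\gamma>0$ and $\lambda_0+\gamma>0$.
\end{ass}

The two multipliers mentioned in the introduction are
\[
b_\pm=1+\lambda_\pm/\gamma>0 .
\]
It remains to say how often each is used. The process $Z_t=(Q_t,\bX_t,U_t)$ is a
Markov chain, with $n$-step kernel $P^n$. For $z=(k,x,u)$ put $|z|=|x|+|u|$, and
let $\cN=\{z:u\le0\}$. The \emph{homogeneous chain} $Z_t^*=(Q_t,\bX^*_t,U_t^*)$
is defined by (\ref{model}) with $\mu^*,\sigma^*,A^*$ in place of
$\mu,\sigma,A$, where $(\mu_k^*,\sigma_k^*,A_k^*)=(\phi_ku,0,\alpha_ku)$ for
$u>0$. Once $U_t^*$ is positive it stays positive. For $z\in\cN$ with $|z|>0$ and
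$i=\pm$, let
\[
q_i(z)=P_z(X_t^*\text{ has sign $i$ for all large }t).
\]
This function is unchanged when $(x,u)$ is multiplied by a positive number. We set
$q_\pm(z)=1/2$ if $|z|=0$.

A \emph{cycle} ends when a run of positive residuals ends, at the time
\[
T=\min\{t\ge1:U_{t-1}>0\ge U_t\}.
\]
If $U_0=u>0$, then $(Q_t,U_t)$ evolves autonomously up to time $T$. Let $\bar X$
be the \emph{skeleton}, $\bar X_t=h_{Q_t}(\bar\bX_{t-1})$, started at a vector
$x$ all of whose coordinates have sign $i$. Define
\begin{equation}\label{Gamma}
\Gamma_{ij}=\lim_{u\to\infty}E_{(k,u)}\,q_j(Q_T,\bar\bX_T,0),\qquad i,j=\pm .
\end{equation}
Step 6 shows that the limit exists and does not depend on $k$ or $x$, and that
$\Gamma$ is a stochastic matrix with positive entries. For $K=1$ and $p=2$ it is
simply $\Gamma_{ij}=q_j(1,i,0)$.

Let $r(s)$ be the spectral radius of the $2\times2$ matrix $(\Gamma_{ij}b_j^s)$.
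The function $\log r$ is convex and analytic, $r(0)=1$, and
\[
\chi:=r'(0)=\frac{\Gamma_{-+}\log b_++\Gamma_{+-}\log b_-}{\Gamma_{-+}+\Gamma_{+-}} .
\]
If $\max(\lambda_+,\lambda_-)>0$, then $r(s)\ge\max_i\Gamma_{ii}b_i^s\to\infty$ as
$s\to\infty$. If moreover $\chi<0$, there is a unique $\kappa>0$ with
\[
r(\kappa)=1,
\]
and $r<1$ on $(0,\kappa)$. We write $\|\cdot\|$ for the total variation norm.

\begin{tw}\label{main}
Let Assumptions 1--6 hold.
\begin{itemize}
\item[(i)] If $\max(\lambda_+,\lambda_-)<0$, then $\{Z_t\}$ is geometrically
ergodic.
\end{itemize}
Suppose instead that $\max(\lambda_+,\lambda_-)>0$.
\begin{itemize}
\item[(ii)] If $\chi>0$, then $\{Z_t\}$ is transient.
\item[(iii)] If $\chi=0$, or if $\chi<0$ and $\kappa\le1$, then $\{Z_t\}$ is null
Harris recurrent.
\item[(iv)] If $\chi<0$ and $\kappa>1$, then $\{Z_t\}$ is positive Harris
recurrent. Its stationary law $\Pi$ satisfies, for every $z$ and all sufficiently
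large $n$ and $y$,
\[
\|P^n(z,\cdot)-\Pi\|\asymp n^{1-\kappa},\qquad
P_\Pi(|X_0|>y)\asymp(\log y)^{1-\kappa}.
\]
\end{itemize}
\end{tw}

\noindent Proof. Steps 1--7 describe one cycle, and steps 8--13 deduce the
theorem from that description. Put
\[
R(z)=e+|z|,\qquad L(z)=\log R(z),\qquad M_t=\zeta_1\cdots\zeta_t,\qquad M_0=1 .
\]
We write $L$ for $L(z)$ when $z$ is the initial state. Let
$\eta_t=C(1+|\epsilon_t|+\iota_t^2)$ with $C$ large. These variables are iid and
integrable, $R(Z_t)\le\eta_tR(Z_{t-1})$ and $|Z_t^*|\le\eta_t|Z^*_{t-1}|$. If
$U_{t-1}>0$, then also $|U_t-\zeta_tU_{t-1}|\le\eta_t$ and
$1+|U_t|\le\eta_t(1+U_{t-1})$.

\step{1}{Bounded sets are small.}
Let $\psi$ be the product of counting measure and Lebesgue measure. Choose
$n_0\ge p$ such that the $n_0$-step transition probabilities of $\{Q_t\}$ are all
positive. The coefficients are locally bounded and $\sigma_k\ge c$. Hence the
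conditional density of $X_t$ given $Q_t$ and $Z_{t-1}$ is bounded below when its
argument and $Z_{t-1}$ range over bounded sets. Given $Q_t$, the vector
$(\bX_t,U_t)$ is the image of $(X_t,\dots,X_{t-d})$ under a piecewise linear
homeomorphism. So for all bounded sets $B,B'$ there is $c>0$ with
\begin{equation}\label{small}
P^{n_0}(z,\cdot)\ge c\,\psi(\cdot\cap B'),\qquad z\in B .
\end{equation}
In particular the chain is $\psi$-irreducible and aperiodic.

\step{2}{Growth of the trend and of the residual.}
Let $i\in\{+,-,0\}$. The functions $h_k^i$ are increasing and positively
homogeneous, and $h_k^i(x)\asymp|x|$ for $x\ge0$. If the recursion for $G^i$ is
started at a nonzero $x\ge0$, its first $d$ values are therefore $\asymp|x|$. By
monotonicity its value at any time $t\ge1$ is $\asymp|x|G_t^i$. Writing
$G^i_{s,t}$ for the solution started from $(1,\dots,1)$ at time $s$, we get
\begin{equation}\label{mult}
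G_t^i\asymp G^i_{t-1},\qquad G_t^i\asymp G_s^iG^i_{s,t}.
\end{equation}
The stationary mean of $\log G_t^i$ is thus additive in $t$ up to a bounded error,
so it equals $\lambda_it+O(1)$ for some $\lambda_i$.

By (\ref{mult}), changing one $Q_s$ changes $\log G_t^i$ by at most $C$. Two
copies of $\{Q_t\}$ can be coupled so that they coalesce in bounded mean time.
Hence the Doob martingale of $\log G_t^i$ has bounded increments, and the
Azuma--Hoeffding bound gives the first inequality in
\begin{equation}\label{mgf}
E(G_t^ie^{-\lambda_it})^\theta\le Ce^{C\theta^2t},\qquad
E(M_te^{\gamma t})^\theta\le Ce^{C\theta^2t},\qquad|\theta|\le\tfrac14,
\end{equation}
for every initial regime. The second holds because the Perron root of the matrix
$(a_{lk}E(\phi_k+\alpha_k\iota_1^2)^\theta)$ is analytic on $(-1/2,1)$, with
logarithm $-\gamma\theta+O(\theta^2)$. From now on $\theta>0$ is a sufficiently
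small constant. By (\ref{mgf}), Assumption 6 and the Cauchy--Schwarz inequality,
\begin{equation}\label{W}
EM_t^\theta\le Ce^{-ct},\qquad EW^\theta\le C,\quad\text{where }
W=\sum_{t\ge1}M_t/G_t^0 .
\end{equation}

We need two deterministic facts about a skeleton $\bar X$ started at a vector $x$
whose coordinates all have sign $i$, so that $|\bar X_t|\asymp|x|G_t^i$. First, let
$X_t=h_{Q_t}(\bX_{t-1})+U_t$ start at the same $x$. Monotonicity, homogeneity and
induction on $t$ give
\begin{equation}\label{compare}
\max_{t\le n}\Big|\frac{X_t}{\bar X_t}-1\Big|\le\sum_{t=1}^n\frac{|U_t|}{|\bar X_t|}
\qquad\text{whenever the sum is less than }1 .
\end{equation}
Second, if $\bar X'$ is another such skeleton with the same sign and regimes, then
\begin{equation}\label{direction}
\Big|\frac{\bar\bX_t}{|\bar\bX_t|}-\frac{\bar\bX'_t}{|\bar\bX'_t|}\Big|\le Ce^{-ct}.
\end{equation}
To see this, take $i=+$; the other case is the same with $h^-$. The ratios
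$y_t=\bar X_t/\bar X_t'$, $t\ge1$, are all $\asymp|x|/|x'|$. If
$y_{t-d+1},\dots,y_t$ lie in $[y_-,y_+]$, so do all later ratios. For $1\le l\le d$
the $l$-th coefficient of $h_k$ is at least $c$, so
$\bar X_{t+l}-y_-\bar X'_{t+l}\ge c(\bar X_t-y_-\bar X_t')$. Thus
$y_{t+l}-y_-\ge c(y_t-y_-)$, and likewise $y_+-y_{t+l}\ge c(y_+-y_t)$. The range
of $d$ consecutive ratios shrinks by a factor $1-c$ every $d$ steps, which proves
(\ref{direction}).

\step{3}{Rough bounds for a cycle.}
We claim that for all $z$ and $t\ge1$,
\begin{equation}\label{killed}
E_z\big[(1+|U_t|)^\theta;\,T\ge t\big]\le Ce^{-ct}R(z)^\theta,
\end{equation}
and that $R(z)$ can be replaced by $1+u$ when $u>0$.

Let $u>0$. The matrix used for $M_t$ in step 2 has Perron root less than one; let
$w$ be its positive right eigenvector. The function $F(k,u)=w_ku^\theta$ satisfies
\[
E[F(Q_1,U_1);T>1]\le(1-c)F(k,u)+C .
\]
Also $P(T=1)$ is bounded away from zero on bounded sets of $u$. After a large
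constant is added to $F$, the inequality therefore holds without the term $C$ and
with a smaller $c$. Iterating $t-1$ times and using
$1+|U_t|\le\eta_t(1+U_{t-1})$ proves the claim for $u>0$.

Let $u\le0$ and $N=\min\{t:U_t>0\}$. By Assumption 5,
$P_z(N\ge t)\le(1-c)^{t-1}$. Since $E\eta_1^{2\theta}$ is close to one, the
Cauchy--Schwarz inequality gives
$E_z[R(Z_t)^\theta;N\ge t]\le Ce^{-ct}R(z)^\theta$. Applying the case $u>0$ at
time $N$ and summing over the values of $N$ proves (\ref{killed}).

In particular $P_z(T\ge t)\le Ce^{\theta L-ct}$. Moreover
$L(Z_T)\le L+\sum_t1_{\{T\ge t\}}\log\eta_t$, and $\eta_t$ is independent of
$\{T\ge t\}$. Minkowski's inequality gives, for every fixed $s>0$,
\begin{equation}\label{moments}
E_zT^s+E_zL(Z_T)^s\le CL^s .
\end{equation}

\step{4}{The homogeneous chain chooses a sign quickly.}
Call $(k,x,u)$ \emph{$m$-settled with sign $i$} if $u>0$ and $ix_j\ge mu$ for all
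$j$. From such a state $U_t^*=uM_t$ and $|\bar X_t|\ge cmuG_t^0$, so the sum in
(\ref{compare}) is at most $CW/m$. By (\ref{W}),
\begin{equation}\label{persist}
P(X_t^*\text{ has sign $i$ for all }t)\ge1-Cm^{-\theta}.
\end{equation}
We claim that for some $\delta>0$, uniformly in $z\in\cN$ with $|z|>0$,
\begin{equation}\label{settle}
P_z(Z_n^*\text{ is $e^{\delta n}$-settled with sign }i)=q_i(z)+O(e^{-cn}),
\end{equation}
and that $q_+(z)+q_-(z)=1$. By (\ref{persist}), it suffices to show that $Z_n^*$
is $e^{\delta n}$-settled with some sign, except with probability $O(e^{-cn})$.

The first time $N$ with $U^*_N>0$ has a geometric tail, as in step 3. Split
according to the value of $N\le n/2$, and use the Markov property and homogeneity.
At the cost of halving $\delta$, the problem becomes the following. At time $-1$
the chain is at a state in $\cN$ of norm one, and $v=U_0^*$. We must bound by
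$Ce^{-cn}$ the probability that $v>0$ and $Z^*_n$ is not $e^{\delta n}$-settled.
We may take $n$ large.

Condition on the regimes and on all innovations other than $\epsilon_0$. Then $v$
has a density bounded by $C$. Put $\gamma_0=(\lambda_0+\gamma)/2$. By (\ref{mgf}),
after discarding an event of probability $O(e^{-cn})$,
\begin{equation}\label{event}
M_t\le e^{-\gamma_0t}G_t^0\ \text{ for }t\ge n/2,\qquad M_t\le e^n\ \text{ for }t\le n .
\end{equation}
For $v>0$ write $X_t^*=F_t(v)$. This function is continuous and piecewise linear.
Let $D_t$ be its right derivative, with $D_t=0$ for $t<0$. On a right
neighbourhood of $v$ the argument of $h_{Q_t}$ stays in one cone. With the
coefficients $\rho'_{tj}\in[\rho_{Q_tj},C]$ of that cone,
\[
F_t=\sum_{j=1}^d\rho'_{tj}F_{t-j}+vM_t,\qquad
D_t=\sum_{j=1}^d\rho'_{tj}D_{t-j}+M_t,\qquad t\ge0 .
\]
In particular $D_t\ge cG_t^0$ and $D_t\ge cD_{t-1}$.

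Put $y_t=F_t/D_t$. For $0\le t<d$ the two recursions give $|y_t-v|\le C$. For
$t\ge d$, $y_t$ is a convex combination of $y_{t-1},\dots,y_{t-d}$ and $v$, with
weights $\rho'_{tj}D_{t-j}/D_t$ and $M_t/D_t$. So $|y_t-v|\le C$ for all $t\ge0$.
For $t\ge n/2$ the weight of $v$ is at most $Ce^{-\gamma_0t}$ by (\ref{event}), and
consequently $D_t\le CD_{t-1}$. For $t\ge n/2+d$ the other $d$ weights are thus at
least $c$. Each of $y_{t+1},\dots,y_{t+d}$ then gives weight at least $c$ to $y_t$.
Their range is therefore at most $1-c$ times the range of the preceding $d$
values, plus $Ce^{-\gamma_0t}$. Hence, for some $\delta\in(0,\gamma_0/4]$, the
values $y_{n-d+1},\dots,y_n$ differ by at most $Ce^{-2\delta n}$.

Suppose that $0<v\le e^{\delta n}$ and $|y_n|>e^{-\delta n}$. Then
$F_{n-d+1},\dots,F_n$ have the same sign, and
\[
\frac{|F_{n-j}|}{vM_n}=\frac{|y_{n-j}|D_{n-j}}{vM_n}
\ge ce^{(\gamma_0-2\delta)n}\ge e^{\delta n},\qquad0\le j<d .
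\]
So $Z_n^*$ is $e^{\delta n}$-settled. Unconditionally $E|v|\le C$, so
$P(v>e^{\delta n})\le Ce^{-\delta n}$.

It remains to bound the Lebesgue measure of the set of $v\in(0,e^{\delta n}]$ with
$|F_n|\le e^{-\delta n}D_n$. On this interval $F_n$ is increasing,
$D_n\ge e^{-Cn}$ and $|F_n|\le e^{Cn}$. The part where $|F_n|\le e^{-2Cn}$ has
length at most $2e^{-Cn}$. The rest consists of at most two intervals, over which
\[
\int\frac{D_n}{|F_n|}\,dv=\int\big|d\log|F_n|\big|\le6Cn .
\]
The measure in question is thus at most $2e^{-Cn}+6Cne^{-\delta n}$. This proves
the claim.

Both $q_+(z)$ and $q_-(z)$ are positive. With positive probability, $d$ large
positive residuals make all coordinates positive, and they then stay positive. With
positive probability, $d$ large negative residuals followed by a very small
positive one lead to an $m$-settled state with sign $-$, for any given $m$, and
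(\ref{persist}) applies.

\step{5}{Comparison with the homogeneous chain.}
Let $Z^*$ start at $z\in\cN$, and let $0<\Delta\le|z|$. Let $Z'$ be either the
chain (\ref{model}) started at $z$, with $\Delta=1$, or the homogeneous chain
started at a state $z'\in\cN$ with the same regime and $|z-z'|\le\Delta$. Use the
same regimes and innovations for both chains. We claim that
\begin{equation}\label{couple}
P\big(|Z_t'-Z_t^*|\le|U_t^*|/2\text{ for }1\le t\le n\big)\ge1-C^n(\Delta/|z|)^{1/8}.
\end{equation}
If the two residuals have been on the same side of the threshold at all times
before $t$, then $|Z'_t-Z_t^*|\le\Delta\eta_1\cdots\eta_t$ by Assumptions 3--5.
The densities are bounded, so the conditional mean of $|U^*_{t+1}|^{-1/4}$ is at
most $C|Z_t^*|^{-1/4}$ if $U_t^*\le0$, and at most $C|U_t^*|^{-1/4}$ otherwise.
Hence
\begin{equation}\label{negative}
E|U_t^*|^{-1/4}\le C^t|z|^{-1/4},\qquad t\ge1 .
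\end{equation}
By Markov's inequality, outside an event of probability $C^n(\Delta/|z|)^{1/8}$ we
have $2\Delta\eta_1\cdots\eta_t\le(\Delta|z|)^{1/2}\le|U_t^*|$ for $1\le t\le n$.
Induction on $t$ gives (\ref{couple}).

On the event in (\ref{couple}), if $Z_n^*$ is $m$-settled with $m\ge2$, then $Z'_n$
is $m/2$-settled with the same sign. Apply (\ref{persist}) and (\ref{settle}) with
$n$ a small multiple of $\log(|z|/\Delta)$. This gives
$q_i(z')\ge q_i(z)-C(\Delta/|z|)^c$ for both signs, and therefore
\begin{equation}\label{holder}
|q_i(z)-q_i(z')|\le C(|z-z'|/|z|)^c .
\end{equation}
By continuity and compactness, $q_i\ge c$ on $\cN$.

\step{6}{The limit (\ref{Gamma}) exists.}
Fix $i,j$. Let $H(k,x,u)$ be the expectation in (\ref{Gamma}), and let $\omega(y)$
be its oscillation over all $k$, all $x$ of sign $i$ and all $u>e^y$. We show that
\begin{equation}\label{osc}
\omega(y)\le Ce^{-c\sqrt y}.
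\end{equation}
Together with steps 4 and 5, this proves what was stated after (\ref{Gamma}).

For large $u$ we have $U_1\ge cu\iota_1^2-C(1+|\epsilon_1|)$. Hence
\begin{equation}\label{drop}
P_{(k,u)}(U_1\le v)\le C(v/u)^{1/2},\qquad v\ge1,\ u>0 .
\end{equation}
Let $y$ be large and $u>e^y$. Except with probability $O(e^{-c\sqrt y})$, none of
the first $\lfloor\sqrt y\rfloor$ steps takes $U$ below $e^{-\sqrt y}$ times its
previous value, and then $T>\lfloor\sqrt y\rfloor$. By (\ref{direction}) and
(\ref{holder}), changing $x$ changes $H(k,x,u)$ by $O(e^{-c\sqrt y})$.

Let $S=\min\{t:U_t\le e^y\}$. For $l\ge0$, the expected number of visits of $U$ to
$[e^l,e^{l+1})$ before $T$ is at most $C$. This follows by applying (\ref{killed}),
with $1+u$ in place of $R(z)$, at the first visit. Summing (\ref{drop}) over the
visits to these intervals for $l=y,y+1,\dots$ gives
\begin{equation}\label{overshoot}
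P(U_S\le e^{y-\ell})\le Ce^{-\ell/2},\qquad0\le\ell\le y .
\end{equation}
Let $\nu_{k,u}$ be the law of $(Q_{S+n_0},U_{S+n_0})$ restricted to the event
\[
\{T>S+n_0,\ U_{S+n_0}>e^{y-2\sqrt y}\}.
\]
By (\ref{drop}) and (\ref{overshoot}) its mass is $1-O(e^{-c\sqrt y})$. The Markov
property gives
\[
H(k,x,u)=\int H\big(k',(i,\dots,i),u'\big)\,\nu_{k,u}(dk',du')+O(e^{-c\sqrt y}).
\]

All the measures $\nu_{k,u}$ with $u>e^y$ dominate one measure of mass $c$, where
$c$ does not depend on $y$. Indeed, $U_S\asymp e^y$ with probability at least
$1/2$, by (\ref{overshoot}). Require further that $Q_{S+n_0}=1$, that
$|\epsilon_t|\le1$ in all the next $n_0$ steps, and that $1\le\iota_t^2\le2$ in all
but the last of them. This has conditional probability at least $c$. Then
$U_{S+n_0}=a+a'\iota_{S+n_0}^2$ with $|a|\le Ce^y$ and $a'\asymp e^y$. So
$U_{S+n_0}$ has conditional density at least $ce^{-y}$ on $[2Ce^y,3Ce^y]$.

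It follows that $\omega(y)\le(1-c)\,\omega(y-2\sqrt y)+Ce^{-c\sqrt y}$. Iterating
$\lfloor\sqrt y/4\rfloor$ times keeps the argument above $y/2$ and yields
(\ref{osc}).

\step{7}{One cycle multiplies $L$ by $b_+$ or $b_-$.}
For $z\in\cN$ let $\cE_i$ be the event that $X_T$ has sign $i$ and
\[
|L(Z_T)-b_iL|\le C_1L^{2/3},\qquad T\ge c_1L,\qquad\min_{t\le T}L(Z_t)\ge c_1L .
\]
We claim that for suitable constants $c_1,C_1$, uniformly as $L\to\infty$,
\begin{equation}\label{cycle}
E_z[q_j(Z_T);\cE_i]=q_i(z)\Gamma_{ij}+O(1/L).
\end{equation}
In particular $\cE=\cE_+\cup\cE_-$ has probability $1-O(1/L)$. In this step we
discard, without further comment, finitely many events of probability $O(1/L)$.

Take $n=\lceil\sqrt L\rceil$. By (\ref{negative}) and $E|Z_t^*|\le C^t|z|$, both
$\log|U_t^*|$ and $\log|Z_t^*|$ equal $L+O(L^{2/3})$ for $1\le t\le n$. By
(\ref{couple}) the same holds for $Z_t$. The residuals of the two chains have the
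same signs up to time $n$, so $T>n$. By (\ref{settle}), with probability
$q_i(z)+O(1/L)$ the state $Z_n$ is $\frac12e^{\delta n}$-settled with sign $i$.
Restart the clock at such a state $(k,x,u)$, keeping the meaning of $L$. We have
\[
\log u=L+O(L^{2/3}),\qquad\log|x|=L+O(L^{2/3}),\qquad u/|x|\le2e^{-\delta\sqrt L}.
\]

Define $B_0=0$ and $B_t=\zeta_tB_{t-1}+\eta_t$. Then $|U_t-uM_t|\le B_t$ for
$t\le T$, and $EB_t^\theta\le C$ by (\ref{W}). Using also (\ref{mgf}), we may assume
that $W\le e^{\delta\sqrt L/2}$ and that for all $t\le2L/\gamma$,
\[
B_t\le e^{\sqrt L},\qquad|\log M_t+\gamma t|\le L^{2/3},\qquad
|\log G_t^i-\lambda_it|\le L^{2/3}.
\]
Thus $U_t>0$ up to time $L/\gamma-CL^{2/3}$. If the run has not ended by time
$\lceil L/\gamma+CL^{2/3}\rceil$, the residual is then at most $1+e^{\sqrt L}$. By
(\ref{killed}) the run ends within $L^{2/3}$ further steps. Hence
\[
T=L/\gamma+O(L^{2/3}),\qquad-e^{\sqrt L}\le U_T\le0 .
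\]
For $t\le T$ the skeleton started at $x$ satisfies
\[
\log|\bar X_t|=L+\lambda_it+O(L^{2/3})\ge\min(1,b_i)L-O(L^{2/3}).
\]
Consequently
\[
\sum_{t=1}^T\frac{|U_t|}{|\bar X_t|}
\le C\frac u{|x|}W+\frac{Te^{\sqrt L}}{\min_{1\le t\le T}|\bar X_t|}\le Ce^{-c\sqrt L}.
\]
By (\ref{compare}), $X_t=\bar X_t(1+O(e^{-c\sqrt L}))$ for $t\le T$. So $\cE_i$
occurs, and by (\ref{holder}) we have $q_j(Z_T)=q_j(Q_T,\bar\bX_T,0)+O(1/L)$. The
mean of the main term is $H(k,x,u)$, which is $\Gamma_{ij}+O(1/L)$ by (\ref{osc}).
This proves (\ref{cycle}).

\step{8}{Test functions.}
Let $w(s)$ be a positive right Perron eigenvector of $(\Gamma_{ij}b_j^s)$, and put
\[
V_s(z)=L(z)^s\sum_iq_i(z)b_i^sw_i(s)\asymp L(z)^s,\qquad z\in\cN .
\]
For every fixed $s\ge-1/2$, as $L\to\infty$,
\begin{equation}\label{drift}
\begin{aligned}
E_z[V_s(Z_T);\cE]&=r(s)V_s(z)+O(L^{s-1/3}),\\
E_zV_s(Z_T)&=r(s)V_s(z)+O(L^{s-1/3}).
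\end{aligned}
\end{equation}
The first relation follows from (\ref{cycle}). The complement of $\cE$ contributes
$O(1/L)$ if $s\le0$. If $s>0$ it contributes $O(L^{s-1/2})$, by (\ref{moments}) and
the Cauchy--Schwarz inequality. This gives the second relation.

For a start in $\cN$, let $T_0=0$, let $T_1<T_2<\cdots$ be the ends of the
successive cycles, and let $Y_j=Z_{T_j}\in\cN$. For a large constant $L_0$ put
\[
J=\min\{j\ge0:L(Y_j)\le L_0\},\qquad\tau=\min\{t\ge0:L(Z_t)\le L_0\}\le T_J .
\]
Call a cycle \emph{good} if its event $\cE$ occurs. We take $c_1L_0>2$, so that a
good cycle started above $L_0$ avoids the set $\cC=\{z:L(z)\le2\}$. Note that
$\psi(\cC)>0$.

\step{9}{Geometric ergodicity.}
Let $\lambda_+,\lambda_-<0$. By monotonicity and induction,
\[
\pm X_t\le G_t^\pm\Big(|x|+\sum_{s=1}^t|U_s|/G_s^\pm\Big)
\le|x|G_t^\pm+C\sum_{s=1}^t|U_s|G^\pm_{s,t}.
\]
By (\ref{mgf}), the conditional mean of $(G_{s,t}^\pm)^\theta$ given the past at
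time $s$ is at most $Ce^{-c(t-s)}$. With (\ref{killed}) this gives
$E_z[R(Z_t)^\theta;T\ge t]\le Ce^{-ct}R(z)^\theta$. So for a small $c_2>0$ and all
$z$ and $n$,
\[
\frac{E_z[e^{c_2T}R(Z_T)^\theta]}{R(z)^\theta}
\le Ce^{-cn}+e^{c_2n}E_z[(\eta_1\cdots\eta_n)^\theta;T\le n].
\]
The left side is therefore bounded. For fixed $n$, step 7 shows that
$P_z(T\le n)\to0$ as $L\to\infty$ in $\cN$. Hence the left side is at most $1/2$
for $z\in\cN$ with $L>L_0$.

It follows that $2^je^{c_2T_j}R(Y_j)^\theta$, stopped at $J$, is a supermartingale.
Allowing one preliminary cycle if $z\notin\cN$, we get
$V(z):=E_ze^{c_2\tau}\le CR(z)^\theta$ for all $z$. Off the small set
$\{L\le L_0\}$ we have $PV=e^{-c_2}V$, and on it $PV$ is bounded. Theorem 15.0.1 of
Meyn and Tweedie \cite{MT} gives (i).

From now on $\max(\lambda_+,\lambda_-)>0$.

\step{10}{Transience.}
Let $\chi>0$, and choose $s\in(0,1/2)$ with $r(-s)<1$. Follow $V_{-s}(Y_j)$ until
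time $J$ or until the first bad cycle, and in the latter case replace its value by
$1$. For large $L_0$ this stopped process is a supermartingale, by (\ref{drift}) and
$P_z(\cE^c)=O(1/L)$. Its value on stopping is at least $c$, so it stops with
probability at most $CL^{-s}$. From every $z\in\cN$ with $L$ large enough, the chain
thus avoids $\cC$ forever with positive probability. A recurrent chain would hit
$\cC$ almost surely from $\psi$-almost every state \cite[Theorem 9.0.1]{MT}. This
proves (ii).

\step{11}{Recurrence and the tail of the hitting time.}
Let $\chi<0$, and fix $\kappa'$ with $\max(0,\kappa-1/3)<\kappa'<\kappa$. Since
$r(\kappa')<1=r(\kappa)$, relation (\ref{drift}) gives, for $z\in\cN$ with $L>L_0$,
\begin{align}
E_zV_{\kappa'}(Y_1)&\le(1-c)V_{\kappa'}(z),\label{d1}\\
E_z(V_\kappa+V_{\kappa'})(Y_1)&\le(V_\kappa+V_{\kappa'})(z),\label{d2}\\
E_z[(V_\kappa-V_{\kappa'})(Y_1);\cE]&\ge(V_\kappa-V_{\kappa'})(z).\label{d3}
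\end{align}
By (\ref{d1}), $J<\infty$ almost surely. By (\ref{d2}) and the maximal inequality,
\begin{equation}\label{max}
P_z(L(Y_j)\ge y\text{ for some }j<J)\le C(L/y)^\kappa .
\end{equation}
Fix $s>\max(1,\kappa)$, and write $T_J=\sum_{l\ge0}\Sigma_l$, where
\[
\Sigma_l=\sum_{j<J}(T_{j+1}-T_j)\,1\{2^l\le L(Y_j)<2^{l+1}\}.
\]
If $2^l\le L<2^{l+1}$, then (\ref{d1}) gives
$P_z(j<J,\,L(Y_j)\ge2^l)\le C(1-c)^j$. By (\ref{moments}) and Minkowski's
inequality, $(E_z\Sigma_l^s)^{1/s}\le C2^l$. For a general $z\in\cN$, apply this at
the first cycle counted in $\Sigma_l$ and use (\ref{max}):
\[
(E_z\Sigma_l^s)^{1/s}\le C2^l(L/2^l)^{\kappa/s}.
\]
The sum of these bounds over $2^l\le n$ is at most $Cn(L/n)^{\kappa/s}$. By
(\ref{max}), all the other $\Sigma_l$ vanish except with probability
$C(L/n)^\kappa$. Markov's inequality yields
\begin{equation}\label{tail}
P_z(\tau>n)\le C(L/n)^\kappa .
\end{equation}
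By (\ref{moments}), one preliminary cycle extends this bound to all $z$.

Now let $\chi=0$. Then $r(s)>1$ for all $s\ne0$, and the equations
$g_i=\log b_i+\sum_j\Gamma_{ij}g_j$ have a solution. Put
$V(z)=\log L(z)+\sum_iq_i(z)g_i$. As in step 8, and using $|V|\le CL^{1/6}$ on the
complement of $\cE$, we get $E_zV(Y_1)=V(z)+O(L^{-1/3})$. So $V-V_{-1/4}$ has drift
at most $-cL^{-1/4}$ for $L>L_0$. This function is bounded below and tends to
infinity with $L$. By the supermartingale convergence theorem, both
$\sup_{j<J}L(Y_j)$ and $\sum_{j<J}L(Y_j)^{-1/4}$ are almost surely finite. Hence
$J<\infty$ almost surely.

In both cases a small set is reached almost surely from every state, so the chain is
Harris recurrent \cite[Proposition 9.1.7]{MT}.

\step{12}{A lower bound for the invariant measure.}
Let $\chi\le0$. If $\chi<0$, put $\tilde V=V_\kappa-V_{\kappa'}$. If $\chi=0$, put
$\tilde V=V_1$ and, in this step only, $\kappa=1$. By (\ref{d3}) or (\ref{drift}),
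$E_z[\tilde V(Y_1);\cE]\ge\tilde V(z)$ for $L>L_0$.

Follow $\tilde V(Y_j)$ until $L(Y_j)\le L_0$, or $L(Y_j)\ge y$, or a cycle is bad,
and in the last case replace its value by $0$. A good cycle multiplies $L$ by at most
$C$, so this is a bounded submartingale. Let $p_y$ be the probability that it reaches
$\{L\ge y\}$ through good cycles only. Optional stopping gives
$\tilde V(z)\le CL_0^\kappa+Cy^\kappa p_y$ for $L_0<L<y$. Choose $L_1>L_0$ so large
that $\tilde V\ge2CL_0^\kappa$ on
\[
B=\{z\in\cN:L_1\le L(z)\le L_1+1\}.
\]
Then $p_y\ge cy^{-\kappa}$ for $z\in B$ and large $y$. The next cycle is good with
probability at least $1/2$. After rescaling $y$, we conclude that from $B$, with
probability at least $cy^{-\kappa}$, the chain spends at least $y$ consecutive steps
in $\{L\ge y\}$ before it enters $\cC$.

By \cite[Theorem 10.0.1]{MT}, the invariant measure $\Pi$ is unique up to a factor and
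satisfies
\[
\int F\,d\Pi=\int_\cC\Pi(dz)\,E_z\sum_{t=1}^{\tau_\cC}F(Z_t),\qquad F\ge0,
\]
where $\tau_\cC$ is the first return time to $\cC$. By (\ref{small}), $\Pi(B)>0$, so
the excursions from $\cC$ that visit $B$ have positive measure. Take
$F=1_{\{L\ge y\}}$, and then $F(z)=P_z(\tau_\cC>n)$ with $y=2n+1$. For large $y$ and
$n$ we obtain
\begin{equation}\label{lower}
\Pi(L\ge y)\ge cy^{1-\kappa},\qquad
\int P_z(\tau_\cC>n)\,\Pi(dz)\ge cn^{1-\kappa}.
\end{equation}
If $\kappa\le1$, then $\Pi(L\ge y)$ does not tend to zero, so $\Pi$ is infinite. This
proves (iii).

\step{13}{The exact rate.}
Let $\chi<0$ and $\kappa>1$. Let $\nu$ be the normalized restriction of $\psi$ to
$\{L\le L_0+1\}$. By (\ref{small}), $P^{n_0}(z,\cdot)\ge c_3\nu$ on $\{L\le L_0\}$,
for some $c_3\in(0,1)$. We use the usual splitting construction. Wait for a visit to
$\{L\le L_0\}$ and toss a coin with success probability $c_3$. On success the state
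$n_0$ steps later is drawn from $\nu$, and that time is a regeneration. On failure it
is drawn from the residual kernel. The intermediate states are filled in from their
conditional law, and the procedure starts again.

Let $S$ now denote the first regeneration time. By (\ref{tail}) and
$E_zL(Z_{n_0})^\kappa\le CL^\kappa$, the conditional probability that a trial fails and
the next starts more than $n$ steps later is at most $Cn^{-\kappa}$. The $j$-th trial
is needed with probability $(1-c_3)^{j-1}$. Allowing it $n/(4j^2)$ steps and summing
over $j$ gives
\[
P_z(S>n)\le C(L/n)^\kappa .
\]
Under $P_\nu$ the law of $S$ is aperiodic. It charges $n_0$. It also charges $n_0+1$,
because the states with $|x|\le1$ and $L_0<L\le L_0+1$ can enter $\{L\le L_0\}$ in one
step.

We use the following renewal theorem (Rogozin \cite{Rog}; it is also contained in the
scalar case of \cite[Theorem 1.1]{Gou}). If an aperiodic law on the positive integers
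has mean $\bar s$ and tail $O(n^{-\kappa})$ with $\kappa>1$, then the probability of a
renewal at time $n$ is $1/\bar s+O(n^{1-\kappa})$.

Put $\bar s=E_\nu S$, and let $v_z(n)$ be the probability of a regeneration at time
$n$. Conditioning on $S$ gives
\[
|v_z(n)-1/\bar s|\le Cn^{1-\kappa}+P_z(S>n/2).
\]
The measures $\nu_j=P_\nu(Z_j\in\cdot,\,S>j)$ have mass at most $C(1+j)^{-\kappa}$.
Decomposing at the last regeneration,
\[
P^n(z,\cdot)=P_z(Z_n\in\cdot,\,S>n)+\sum_{j=0}^nv_z(n-j)\,\nu_j .
\]
Split the sum at $j=n/2$. It follows that $P^n(z,\cdot)$ converges in total variation
to $\sum_j\nu_j/\bar s$, which is therefore the invariant probability $\Pi$, and that
\begin{equation}\label{upper}
\|P^n(z,\cdot)-\Pi\|\le Cn^{1-\kappa}+C\min\{1,(L/n)^\kappa\}.
\end{equation}

For the lower bound we compare tails, a device also used by Hairer \cite{Hai}. Since
$E_zR(Z_n)\le C^nR(z)$, there is $C_2$ with $P_z(L(Z_n)\ge C_2n)\le e^{-n}R(z)$. Thus
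\[
\|P^n(z,\cdot)-\Pi\|\ge\Pi(L\ge C_2n)-e^{-n}R(z).
\]
With (\ref{lower}) and (\ref{upper}) this gives both
$\|P^n(z,\cdot)-\Pi\|\asymp n^{1-\kappa}$ and $\Pi(L\ge y)\asymp y^{1-\kappa}$.
Finally,
\[
|X_t|\le R(Z_t)\le C\big(1+\max_{0\le j\le d}|X_{t-j}|\big),
\]
so stationarity transfers the tail estimate to $|X_0|$. This proves (iv).
$\hfill\square$

\medskip
In case (iv) the series has no finite moment of any positive order, even for Gaussian
innovations. The same exponent $\kappa$ governs the averages of bounded functions.

\begin{cor}\label{memory}
In case (iv) of Theorem~\ref{main}, the stationary chain has $\beta$-mixing coefficients
$\beta(n)\asymp n^{1-\kappa}$. If $\kappa>2$, the central limit theorem, with possibly
zero variance, holds for every bounded measurable function of $Z_t$. If $1<\kappa<2$, the
chain has long memory: for the compact set $\cC=\{z:|z|\le e^2-e\}$, as $n\to\infty$,
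\[
\operatorname{Var}\sum_{t=1}^n1_\cC(Z_t)\asymp n^{3-\kappa}.
\]
\end{cor}

\noindent Proof. By Davydov's formula \cite{Dav}, $\beta(n)$ is a constant multiple of
$\int\|P^n(z,\cdot)-\Pi\|\,\Pi(dz)$. Integrating (\ref{upper}) and using
$\Pi(L\ge y)\le Cy^{1-\kappa}$ gives the upper bound. The lower bound of step 13 is
uniform on $\cC$, which gives the lower bound. For $\kappa>2$ the coefficients are
summable, and bounded stationary sequences with summable mixing coefficients satisfy the
central limit theorem \cite{Ibr}.

For $1<\kappa<2$ the covariance at lag $t$ is $O(\beta(t))$, so the variance is
$O(n^{3-\kappa})$. By (\ref{lower}), the sum vanishes with probability at least
$cn^{1-\kappa}$, while its mean is $n\Pi(\cC)$. This gives the matching lower bound.
$\hfill\square$

\subsection{Open sets of parameters}

Consider the following threshold family, in which $k$ stands for $Q_t$:
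\begin{equation}\label{family}
\begin{aligned}
X_t={}&\sum_{j=1}^d\big(\rho^+_{kj}\max(X_{t-j},0)+\rho^-_{kj}\min(X_{t-j},0)\big)+U_t,\\
U_t={}&\mu_k^0+\phi_kU_{t-1}+\big(A_k^0+\alpha_k|U_{t-1}|\big)\iota_t^2\\
&+\Big(\sigma_k^0+1_{\{U_{t-1}\le0\}}\Big(\sigma_{k0}|U_{t-1}|
+\sum_{j=1}^d\sigma_{kj}|X_{t-j}|\Big)\Big)\epsilon_t .
\end{aligned}
\end{equation}
The intercepts $\mu_k^0$ are real. All other coefficients, and all transition
probabilities $a_{lk}$, are strictly positive. Assumptions 1 and 3--5 hold automatically.
Let $\Theta$ be the set of parameters which satisfy Assumption 6.

\begin{tw}\label{open}
Fix $p\ge2$, $K\ge1$ and innovation laws satisfying Assumption 2, for example standard
Gaussian laws. The set $\Theta$ is open. It contains nonempty open subsets on which
(\ref{family}) is, respectively, geometrically ergodic, null recurrent and transient. For
every nonempty open interval $I\subset(0,\infty)$ it contains a nonempty open subset on
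which case (iv) of Theorem~\ref{main} holds with $\kappa-1\in I$. Every value
$\kappa-1>0$ is attained.
\end{tw}

\noindent Proof.
\step{1}{Continuity.}
The number $\gamma$ is continuous in the parameters. So are the $\lambda_i$, because
$t^{-1}E\log G_t^i=\lambda_i+O(1/t)$ locally uniformly. Hence $\Theta$ is open. For fixed
innovation laws, the constants in (\ref{killed}), (\ref{settle}) and (\ref{osc}) depend
only on upper and lower bounds for the coefficients, for the $a_{lk}$, for $\gamma$ and for
$\lambda_0+\gamma$. They can therefore be chosen locally uniformly on $\Theta$.

By (\ref{settle}), $q_j(z)=P_z(jX_n^*>0)+O(e^{-cn})$. Each finite path of regimes has a
probability which is continuous in the parameters. Given that path and the innovations,
$X_n^*$ is continuous in the parameters and in $z\in\cN$ wherever $U_1^*,\dots,U^*_{n-1}$
are nonzero. Almost surely these variables and $X_n^*$ are nonzero. By dominated and
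uniform convergence, $q_j$ is jointly continuous in the parameters and in $z\in\cN$,
$|z|>0$.

The same argument, with $T$ truncated by means of (\ref{killed}), shows that the
expectation in (\ref{Gamma}) is continuous in the parameters for fixed $u$. By
(\ref{osc}), $\Gamma$ is continuous, and hence so are $\chi$ and $r(s)$.

On the open set where $\max(\lambda_+,\lambda_-)>0$, extend $\kappa$ by zero when
$\chi\ge0$. For $s>0$ the sets $\{\kappa>s\}=\{r(s)<1\}$ and $\{\kappa<s\}=\{r(s)>1\}$ are
open. So $\kappa$ is continuous.

\step{2}{All cases occur.}
Choose $\phi_k$ and $\alpha_k$ so small that $\gamma>0$. Put
$\rho_{kj}^\pm=e^{j\ell_\pm}/d$, where $-\gamma<\ell_-\le\ell_+$, and fix the other
parameters arbitrarily. Then $\lambda_\pm=\ell_\pm$ and $\lambda_0=\ell_-$, so these
parameters lie in $\Theta$.

At $(\ell_+,\ell_-)=(-\gamma/2,-\gamma/2)$ case (i) holds. At $(1,0)$ we have
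$b_+>1=b_-$, so $\chi>0$ and case (ii) holds. At $(0,-\gamma/2)$ we have $b_+=1>b_-$, so
$r(s)<1$ for all $s>0$. On the open segment between the last two points $\lambda_+>0$.
There $\kappa$ vanishes near one end and tends to infinity at the other, so it takes every
value in $(0,\infty)$. The assertions follow from continuity and Theorem~\ref{main}.
$\hfill\square$

\subsection{Models of order one}

The last statement shows that order two is needed. Its proof is the standard Lyapunov
exponent argument; compare Yao and Attali (2000) \cite{YA} and \cite[Example 4.1]{CP}. We
include it because we allow both bounded volatility and the skewness term.

\begin{prop}\label{one}
Consider (\ref{general}) with $p=1$ under Assumptions 1 and 2. Suppose that
$\sigma_k\ge c$, and that on each half-line the Borel functions $m_k,\sigma_k,A_k$ differ
from linear functions by bounded amounts. Multiply all these functions by $s>0$. There is
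$s_*\in(0,\infty]$ such that $(Q_t,X_t)$ is geometrically ergodic for $s<s_*$ and transient
for $s>s_*$.
\end{prop}

In a threshold family of order one whose coefficients can be scaled freely, the parameters
giving null recurrence or non-geometric ergodicity therefore have empty interior.

\medskip
\noindent Proof. As in step 1 above, the chain is irreducible and aperiodic, and bounded
sets are small. If $Q_t=k$ and $X_{t-1}$ has sign $i$, then
\[
X_t=\xi_t(k,i)|X_{t-1}|+O(\eta_t),
\]
where $\xi_t(k,i)$ is a fixed linear combination of $1$, $\epsilon_t$ and $\iota_t^2$.
Either $\xi_t(k,i)$ is identically zero, or $E|\xi_t(k,i)|^{\pm1/4}<\infty$. Consider the
finite chain of regimes and signs in which the new sign is that of $\xi_t$, killed when
$\xi_t=0$. Let $\Lambda$ be the largest stationary mean of $\log|\xi_t|$ over its closed
communicating classes without killing, with $\Lambda=-\infty$ if there are none. Scaling by
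$s$ adds $\log s$ to $\Lambda$, so it suffices to treat $\Lambda<0$ and $\Lambda>0$.

Let $\Lambda<0$. The matrix $B$ with entries
\[
B_{(l,i),(k,j)}=a_{lk}E\big[|\xi_1(k,i)|^\theta;\,j\xi_1(k,i)>0\big]
\]
has spectral radius less than one for small $\theta>0$. Indeed, at $\theta=0$ each
irreducible diagonal block has either radius less than one, or radius one with negative
derivative. Thus $w=(I-B)^{-1}\mathbf1$ is positive and $Bw=w-\mathbf1$. By dominated
convergence, $V(k,x)=1+w(k,\operatorname{sign}x)|x|^\theta$ satisfies $PV\le(1-c)V$ for
large $|x|$, and $PV$ is locally bounded. So the chain is geometrically ergodic.

Let $\Lambda>0$. Start the finite chain in a class attaining $\Lambda$, drive it by the same
regimes and innovations as $X$, and put $\Xi_t=|\xi_1\cdots\xi_t|$. By the law of large
numbers, $\sum_t\eta_t/\Xi_t<\infty$ almost surely. Start $X$ at a point $x$ of the
corresponding sign. On the event that this sum is at most $c|x|$, induction shows that the
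signs agree forever and that $|X_t|\ge|x|\Xi_t/2\to\infty$. This event has positive
probability for all large $|x|$, so the chain is transient. $\hfill\square$

\section{Summary and remarks}

Skewed SV-CHARME models can be polynomially ergodic with any exponent, which answers the
question of \cite{RS}. From order two on, this happens on open sets of parameters of the
threshold family (\ref{family}). It happens when the trend is explosive on one orthant and
contracting on the opposite one, and the rate is determined by the equation $r(\kappa)=1$.
When $1<\kappa<2$, finitely many lags and regimes with Gaussian innovations produce long
memory.

Openness is meant within (\ref{family}). The form of the leverage effect is part of the
model: the threshold variable is the residual, and after a positive residual the
coefficient of the two-sided innovation is bounded. The conditional variance may still be
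unbounded there, through the skewness term, because that term cannot make the residual
negative. We do not claim stability under perturbations which make $\sigma_k$ grow linearly
in all directions, as in the setting of \cite{CP}.

The matrix $\Gamma$ is defined through probabilities of auxiliary chains, and we have no
closed form for it. The boundary $\max(\lambda_+,\lambda_-)=0$ and the models which violate
Assumption 6 are not covered by Theorem~\ref{main}.

\end{document}
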